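# Exact Solution of $\ell_1$-Norm Problems with an $s$-Sparse Minimizer in $O(s^{3/2}\log^3 n)$ Expected Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many products with $A\in\mathbb R^{m\times n}$ and $A^T$ are needed to solve the $\ell_1$-regularized least-squares problem exactly. We give a randomized method that always returns an exact minimizer. If some minimizer has at most $s$ nonzero entries, the expected number of products is $O(s^{3/2}\log^3 n)$. The matrix is arbitrary, $s$ need not be known, and the bound contains no condition number, accuracy, complementarity margin or bit length. The same holds for nonnegative least squares and for projection onto a polyhedron with at most $s$ active constraints. The method compares candidate supports without solving the subproblem on each of them. Its analysis rests on a monotone coupling of determinantal measures. This is an oracle complexity result: arithmetic is exact, only products are counted, and the computation between products is exponential.

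**Keywords:** compressed sensing; $\ell_1$-norm regularization; finite termination; matrix–vector complexity; sketching; determinantal measures

**MSC:** 65K05; 90C20; 68Q25

## 1. Introduction

In compressed sensing, a signal $t\in\mathbb R^n$ with few nonzero entries is observed through data $b\approx At$, where $A\in\mathbb R^{m\times n}$. Minimizing the number of nonzero entries is intractable in general, and the $\ell_1$-norm is the standard substitute [1]. For noisy data, this leads to

$$\min_t\ \tau\|t\|_1+\tfrac12\|At-b\|^2,\qquad \tau>0. \tag{1}$$

In large problems, $A$ is often available only as a routine. Cost is then measured in *products*, that is, multiplications of a vector by $A$ or by $A^T$.

Many methods work in this way. Examples are iterative thresholding [2], FISTA [3] and gradient projection [4]. Xiao and Zhu [5] and Ibrahim et al. [6] write (1) as a nonsmooth equation and apply conjugate gradient directions with a projection step. Agarwal, Negahban and Wainwright [7] prove fast convergence of gradient methods under restricted curvature conditions. Ouyang [8] obtains the rate $O(1/k^3)$ for quadratics on the $\ell_1$-ball. The iterative Hessian sketch of Pilanci and Wainwright [9] converges linearly, with a sketch size that depends on restricted eigenvalues for $\ell_1$-problems. All of these guarantees concern approximate solutions.

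Exact methods are also known. Homotopy and least angle regression [10] terminate finitely. Donoho and Tsaig [11] show that $s$ steps suffice for sufficiently sparse signals and incoherent matrices, but the path can be exponentially long in general [12]. Clarkson's method [13] is governed by the largest support over all subproblems, which can greatly exceed the support of the solution. Closest in spirit to our work, Maiti et al. [14] solve an $n\times n$ matrix game whose optimal strategies use $s$ rows and columns by reading $O(ns^5\operatorname{polylog}n)$ entries. Their method eliminates candidate supports at random.

The use of conjugate gradient directions in [5,6] suggests the following question. If the support and signs of a minimizer were known, the conjugate gradient method would solve (1) exactly within $s$ iterations, however ill-conditioned $A$ is. For linear systems of order $s$, this count is optimal up to logarithmic factors [15]. How much of this finite termination property remains when the support is unknown?

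We prove that $O(s^{3/2}\log^3n)$ products suffice in expectation, for every $A$, $b$ and $\tau$ such that (1) has a minimizer with at most $s$ nonzero entries. We assume exact real arithmetic and do not charge for work between products. We know of no published bound for exact solution of (1) that is polynomial in $s$ and $\log n$ for arbitrary matrices.

The natural combination of sketching and random elimination costs at least quadratically in $s$. It takes about $s\log n$ rounds to eliminate all supports, and solving the subproblem on one support takes about $s$ products. We spend only about $\sqrt s$ products on each sampled support and recover the missing information from a shared pool of about $s^{3/2}$ columns. The difficulty is that the pooled columns give equations with unknown errors of arbitrarily different sizes. We show that good subsets of these equations can be chosen so that a discarded equation is never needed again. The whole sequence of choices then has a short description and can be found by halving.

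Several ingredients are borrowed. The refinement step is a version of [9] restricted to sparse vectors. The reweighting follows [13], the halving argument follows Littlestone [16], and the sampling argument is of $\varepsilon$-net type [17]. We also use maximum-volume bases [18], volume sampling [19], and the domination theorem for determinantal measures [20,21].

Section 2 recalls the quadratic programming form of (1). Section 3 describes the algorithm, and Section 4 proves finite termination. Section 5 gives the bound for (1) and related problems. Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb R^S$ is the space of vectors supported in $S$, and $\mathbb R^S_+$ is its nonnegative orthant. A vector is *$s$-sparse* if it has at most $s$ nonzero entries, where $s\ge1$. All implied constants are absolute.

## 2. Reformulation of the Model

Following [4], write $t=u-v$ with $z=(u,v)\ge0$. Then (1) becomes

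$$\min_{z\in\mathbb R^N_+}\ f(z):=\tfrac12z^THz+c^Tz,\qquad H=M^TM, \tag{2}$$

with $N=2n$, $M=[A,\,-A]$ and $c=\tau e-M^Tb$, where $e$ is the vector of ones. An $s$-sparse solution of (1) gives an $s$-sparse solution of (2). Every solution $(u,v)$ of (2) gives the solution $u-v$ of (1).

From now on, $M$ and $c$ are arbitrary, $c$ is known, and a product means a multiplication by $M$ or $M^T$. Put $w(z)=Hz+c$. The solutions of (2) are the zeros of

$$F(z)=\min\{z,w(z)\}.$$

We suppose throughout that (2) has an $s$-sparse solution. Fix a solution $z^*$ whose support $T^*$ has the smallest size, and put $w^*=w(z^*)$. Then $w^*\ge0$, and $w^*$ vanishes on $T^*$. The columns of $M$ indexed by $T^*$ are linearly independent. Otherwise we could move $z^*$ along a null vector in $\mathbb R^{T^*}$, without changing $w$, until an entry vanished.

Let $\|z\|_H=\|Mz\|$ and $\rho(z)=\|z-z^*\|_H$. Expanding $f$ at $z^*$ gives

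$$\Delta(z):=f(z)-f(z^*)=\tfrac12\rho(z)^2+w^{*T}z. \tag{3}$$

For $z\ge0$, both terms on the right are nonnegative. We write $\Delta_S=\min\{\Delta(z):z\in\mathbb R_+^S\}$. Here and below we use that a convex quadratic which is bounded below on a polyhedron attains its minimum there [22].

## 3. Algorithm

We first describe the four components of the method.

**Sketch and refinement.** Let $G$ have $g=O(s\ln N)$ rows, with independent centered Gaussian entries of variance $11/(12g)$. Forming $GM$ takes $g$ products. Put $\|z\|_G=\|GMz\|$.

A normalized Gaussian matrix with $g$ rows preserves all squared norms on a fixed $d$-dimensional subspace within the factors $1\pm1/11$, except with probability $e^{O(d)-\Omega(g)}$ [23]. Apply this to the subspaces $M\mathbb R^T$ with $|T|\le2s$. For a suitable $g$, with probability at least $1-N^{-2}$,

$$\tfrac56\|z\|_H^2\le\|z\|_G^2\le\|z\|_H^2\qquad\text{for all $2s$-sparse }z. \tag{4}$$

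Let $\mathcal Z$ be the set of nonnegative $s$-sparse vectors. For an $s$-sparse $x$ with arbitrary signs, define

$$\varphi_x(z)=w(x)^T(z-x)+\tfrac12\|z-x\|_G^2,\qquad x^+\in\arg\min_{z\in\mathcal Z}\varphi_x(z).$$

For $x\in\mathcal Z$, put $r(x)=(-2\varphi_x(x^+))^{1/2}$. To *refine* $x$ is to repeat $x\leftarrow x^+$ until $r(x)$ has decreased by a factor of at least $N^{12}$.

**Lists and cores.** Call a set $S$ *independent* if $|S|\le s$ and $\|\cdot\|_G$ is a norm on $\mathbb R^S$. For such a set, put

$$\xi_{S,j}=\max\{q_j:q\in\mathbb R^S,\ \|q\|_G\le1\},\qquad j\in S.$$

Given $x\in\mathcal Z$, a point $z\in\mathcal Z$ is *acceptable at $x$* if $\varphi_x(z)\le r(x)^2$. An independent set $S$ is

- *alive at $x$* if $\mathbb R^S_+$ contains an acceptable point;
- *interior at $x$* if $\mathbb R^S_+$ contains an acceptable point $z$ with $z_j\ge6r(x)\xi_{S,j}$ for all $j\in S$.

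A *list* is an independent set together with an ordering. At the start of each iteration, the *core* of a list is defined as its shortest prefix, possibly empty, that is interior at the current point. If no prefix is interior, the list has no core. Cores stay fixed during the iteration.

**The column pool.** Each list has a positive weight. Let $\mu$ be the distribution proportional to these weights, and let $p_j$ be the $\mu$-probability that a list contains $j$.

Each index $j$ also has a nondecreasing *rate* $\pi_j$. Whenever $\pi_j$ is raised by an amount $a$, we put $j$ into a pool $K$ with probability $1-e^{-a\sqrt s}$, using a fresh coin. Indices never leave $K$. When $j$ enters, we compute the $j$th column of $H$. The affine function $w_j(\cdot)$ is then known.

**Least-squares rules.** Set

$$L=\lceil11s\ln N\rceil,\quad U=\lceil16s^{3/2}\ln N\rceil,\quad J=\lceil16\sqrt s\ln N\rceil,\quad P=\lceil24\ln N\rceil.$$

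Iteration $k$ starts at a point $x_k$ with pool $K_k$, and it samples $P$ lists. For a sample with core $S$, draw a $(J+2)\times N$ matrix $\Gamma$ whose rows are independent standard Gaussian vectors of the Euclidean space $(\mathbb R^S,\|\cdot\|_G)$. Computing $\Gamma H$ takes $2(J+2)$ products and determines the affine map

$$E(z)=\big((\mathrm{Id}-\Pi_S)GMz,\ \ \Gamma w(z)\big). \tag{5}$$

Here $\Pi_S$ is the orthogonal projector onto $GM\mathbb R^S$. Write $E^0$ for the linear part of $E$.

A *rule* consists of

- an independent set $T$;
- exit times $\ell_1,\dots,\ell_U\in\{0,\dots,L\}$;
- for each $k\le L$, a sample number $i_k\in\{1,\dots,P\}$ and an integer $d_k\in\{0,\dots,s\}$.

In iteration $k$, a rule makes a *prediction* as follows. Let $I\subseteq K_k$ contain the $i$th index that entered the pool precisely when $\ell_i\ge k$. Put

$$\mathcal A=\{z\in\mathbb R^T:w_j(z)=0\text{ for all }j\in I\},$$

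and let $E$ be the map (5) of sample $i_k$. By simultaneous diagonalization, with a fixed convention, choose affine coordinates $\zeta$ on $\mathcal A$ in which

$$\|z-x_k\|_G^2=C_1+\sum_i(\zeta_i-\alpha_i)^2,\qquad \|E(z)\|^2=C_2+\sum_i\sigma_i^2(\zeta_i-\beta_i)^2. \tag{6}$$

Here $C_1,C_2\ge0$ and $\sigma_1\ge\sigma_2\ge\dots\ge0$, and we take $\beta_i=\alpha_i$ when $\sigma_i=0$. The prediction is the truncated least-squares point with $\zeta_i=\beta_i$ for $i\le d_k$ and $\zeta_i=\alpha_i$ for $i>d_k$. It is undefined if $\mathcal A$ is empty or the sample has no core. Predictions require no further products.

---

**Algorithm 1** Sketched least-squares elimination

---

**Input.** The vector $c$, the integer $s$, and routines for $M$ and $M^T$. Stop as soon as $w$ is evaluated at a point where $F$ vanishes.

**Step 0.** Form $GM$. Set $x=0$, $k=1$ and $K=\emptyset$. Give every list weight $1$, and let $\mathcal R$ be the set of all rules. Raise every rate from $0$ to $1/N$.

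**Step 1.** While some $j$ has $p_j>\pi_j$, double $\pi_j$ and halve the weight of every list containing $j$. Then record $x_k=x$, $r_k=r(x)$, $K_k=K$ and $\mu_k=\mu$, and determine the cores.

**Step 2.** Draw $P$ independent lists from $\mu_k$. Form (5) for each one that has a core.

**Step 3.** While the lists whose core is alive at $x$ have $\mu_k$-mass at least $1/2$, do the following.

(a) Delete from $\mathcal R$ every rule whose prediction $z$ is undefined or satisfies $\|z-x\|_G>N^{11}r(x)$.

(b) Draw a rule uniformly from $\mathcal R$, and let $z$ be its prediction. If $r(z^+)<r(x)$, set $x=z^+$. In either case, refine $x$.

**Step 4.** Halve the weight of every list that has no core, or whose core is not alive at $x$. Then refine $x$.

**Step 5.** Set $k=k+1$ and go to Step 1.

---

**Remark 1.** The algorithm aborts if $k>L$, if $|K|>U$, or if an instruction cannot be carried out. We show below that this is unlikely. All its tests involve only known data and reduce to finitely many convex quadratic programs and linear algebra operations. It does enumerate all lists and rules, so it does not run in polynomial time.

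**Lemma 1.** *Suppose that (4) holds. For every $s$-sparse $x$, the point $x^+$ exists and*

$$r(x^+)^2\le\tfrac23\rho(x)^2. \tag{7}$$

*For $x,z\in\mathcal Z$, we have*

$$\rho(x)^2\le2\Delta(x)\le r(x)^2\le\tfrac83\Delta(x), \tag{8}$$

$$\Delta(z)\le r(x)^2\ \Longrightarrow\ z\text{ is acceptable at }x\ \Longrightarrow\ \Delta(z)\le\tfrac52r(x)^2. \tag{9}$$

*In particular, a refinement takes $O(\ln N)$ products, and $r(x)$ never increases during the algorithm.*

**Proof.** Let $z\in\mathcal Z$. The quantity $f(z)-f(x)-\varphi_x(z)$ equals $\frac12(\|z-x\|_H^2-\|z-x\|_G^2)$. By (3) and (4), it is nonnegative and at most

$$\tfrac1{12}\|z-x\|_H^2\le\tfrac16\rho(z)^2+\tfrac16\rho(x)^2\le\tfrac13\Delta(z)+\tfrac16\rho(x)^2.$$

Therefore

$$\tfrac23\Delta(z)-\tfrac16\rho(x)^2\le\varphi_x(z)+\Delta(x)\le\Delta(z). \tag{10}$$

Thus $\varphi_x$ is bounded below on $\mathcal Z$, which is a finite union of polyhedra, and $x^+$ exists. Taking $z=z^*$ gives $\varphi_x(x^+)\le-\Delta(x)$. Taking $z=x^+$ then gives $\Delta(x^+)\le\rho(x)^2/4$.

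If $x\in\mathcal Z$, then $\rho(x)^2\le2\Delta(x)$, and (10) gives $\varphi_x(x^+)\ge-\frac43\Delta(x)$. This proves (8). Applying (8) at $x^+$ proves (7). Both implications in (9) follow from (8) and (10). Finally, (7) and (8) give $r(x^+)^2\le\frac23r(x)^2$ on $\mathcal Z$. $\square$

## 4. Global Convergence in Finitely Many Steps

We analyze the algorithm under the following conditions, which are removed in Theorems 1 and 2.

**Assumption 1.**

A1. $N$ exceeds a sufficiently large absolute constant, and $s^{3/2}\ln^3N\le N$.

A2. The sketch $G$ is fixed and satisfies (4).

By A1, we have $L\le N$ and $(J+2)s\le N$. We first bound the number of iterations and the total rate.

**Lemma 2.** *Under Assumption 1, at most $L$ iterations are started, and $\sum_j\pi_j\le7s\ln N$ at all times.*

**Proof.** We construct a list whose weight is halved at most $2s$ times in Step 4.

Let $s^*=|T^*|$, $S_{s^*}=T^*$ and $z^{s^*}=z^*$. For $i=s^*,\dots,1$, let

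$$h_i=\min_{j\in S_i}z^i_j/\xi_{S_i,j},$$

and let $j_i$ attain the minimum. Choose $q^i\in\mathbb R^{S_i}$ with $\|q^i\|_G=1$ and $q^i_{j_i}=\xi_{S_i,j_i}$. Set

$$z^{i-1}=z^i-h_iq^i,\qquad S_{i-1}=S_i\setminus\{j_i\}.$$

Since $q^i_j\le\xi_{S_i,j}$ for all $j\in S_i$, we have $z^{i-1}\in\mathbb R_+^{S_{i-1}}$. Since $w^*$ vanishes on $T^*$, (3) and (4) give

$$\Delta(z^i)\le\tfrac35\Big(\sum_{l>i}h_l\Big)^2. \tag{11}$$

The prefixes of the list $a^*=(j_1,\dots,j_{s^*})$ are the sets $S_i$.

Suppose that no $h_l$ lies in the interval $(r_k/s,6r_k)$. Let $i$ be the largest index with $h_i\ge6r_k$, or let $i=0$ if there is none. Then $\sum_{l>i}h_l\le r_k$. By (9) and (11), $z^i$ is acceptable at $x_k$, so $S_i$ is interior at $x_k$.

The intervals $(r_k/s,6r_k)$ are disjoint, because $r_{k+1}\le N^{-12}r_k$. Hence $a^*$ has no core in at most $s$ iterations.

Now suppose that the core $S_i$ of $a^*$ is not alive in Step 4. Then $\Delta_{S_i}>r(x)^2$ by (9), so $i<s^*$. After the refinement in that step, (9) shows that $S_i$ is never alive again, and hence never a core again. This case therefore occurs at most $s$ times.

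A rate is doubled only when it is below $1$, so it grows from $1/N$ by a total factor below $2N$. Consequently, the weight of $a^*$ is always at least $4^{-s}(2N)^{-s}$. The initial total weight is at most $(N+1)^s$. The logarithm of the total weight thus decreases by at most

$$s\ln\big(8N(N+1)\big)\le3s\ln N.$$

Each execution of Step 4 multiplies the total weight by at most $3/4$. The number of iterations started is therefore at most $1+3s\ln N/\ln(4/3)\le L$.

Doubling $\pi_j$ adds $\pi_j$ to the total rate and multiplies the total weight by $1-p_j/2\le e^{-\pi_j/2}$. Hence $\sum_j\pi_j\le1+6s\ln N$. $\square$

Next we show that the pool controls all but a few indices of a typical core. Let $V=\mathbb R^{T^*}$. For $\varepsilon>0$, define numbers and linear functionals on $V$ by

$$\nu_j=w_j^*+\varepsilon,\qquad\psi_j(v)=(Hv)_j/\nu_j.$$

These objects are used only in the analysis.

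A *base* is a set $B$ of indices whose functionals are linearly independent on $V$, so that $|B|\le s$. It *covers* $j$ if $\psi_j=\sum_{i\in B}\lambda_i\psi_i$ with all $|\lambda_i|\le1$. Let $X_B$ be the set of indices that $B$ does not cover.

Linear dependence does not involve $\varepsilon$, and each condition $|\lambda_i|\le1$ is equivalent to an inequality that is linear in $\varepsilon$. So there is an $\varepsilon_0>0$ such that the sets $X_B$ are the same for all $\varepsilon\in(0,\varepsilon_0)$. We use only such $\varepsilon$. The sets $X_B$ then depend on the problem and not on the run.

Every set $K$ contains a base $B(K)$ that covers all of $K$. Indeed, among the functionals $\psi_j$ with $j\in K$, take a basis of their span with maximum volume and apply Cramer's rule. Put $X_k=X_{B(K_k)}$.

Give a list the value $\Delta_S$ if it has core $S$ in iteration $k$, and the value $\infty$ if it has no core. Let $\theta_k\in[0,\infty]$ be the least number such that the lists of value at most $\theta_k$ have $\mu_k$-mass at least $1/2$. For a core $S$, define the seminorm

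$$\|y\|_*=\max\{q^Ty:q\in\mathbb R^S,\ \|q\|_G\le1\}\ \le\ \sum_{j\in S}\xi_{S,j}|y_j|. \tag{12}$$

A sample in iteration $k$ is *useful* if it has a core $S$ with $\Delta_S\le\theta_k$ and its matrix $\Gamma$ satisfies

$$\|\Gamma y\|\le N\|y\|_*\quad(y\in\mathbb R^N),\qquad\|y\|_*\le N\|\Gamma y\|\quad(y\in\mathbb R^{S\cap X_k}). \tag{13}$$

**Lemma 3.** *Under Assumption 1, the following hold together with probability at least $1-3N^{-2}$:*

1. *$|K|\le U$ at all times.*
2. *Every iteration with $\theta_k<\infty$ has a useful sample.*

**Proof.** Index time by the successive increases of rates. Recall that a nonnegative supermartingale starting at $1$ ever reaches the level $\lambda$ with probability at most $1/\lambda$.

An increase by $a$ adds an index to the pool with probability at most $a\sqrt s$. Hence $\exp(|K|-2\sqrt s\sum_j\pi_j)$ is a supermartingale. By Lemma 2, except with probability $N^{-2}$, we always have

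$$|K|\le14s^{3/2}\ln N+2\ln N\le U.$$

For a fixed set $X$, write $\pi(X)=\sum_{j\in X}\pi_j$. The process

$$\mathbf 1\{K\cap X=\emptyset\}\exp\big(\sqrt s\,\pi(X)\big)$$

is a martingale. Apply the maximal inequality at the level $N^{4s}$ to each of the at most $(N+1)^s$ sets $X_B$. Since $K_k\cap X_k=\emptyset$, we obtain, except with probability $N^{-2}$,

$$\pi(X_k)\le4\sqrt s\ln N\le J/4\qquad\text{after Step 1 of every iteration }k. \tag{14}$$

Condition on the history before Step 2 of an iteration in which (14) holds and $\theta_k<\infty$. Since $p_j\le\pi_j$, a sampled list has on average at most $J/4$ members in $X_k$. By Markov's inequality, with probability at least $1/2-1/4$, it has a core $S$ with $\Delta_S\le\theta_k$ and $|S\cap X_k|\le J$.

In orthonormal coordinates of $(\mathbb R^S,\|\cdot\|_*)$, the map $\Gamma$ is a standard Gaussian matrix with $J+2$ rows. Its expected squared Frobenius norm is at most $(J+2)s\le N$. Its restriction to a fixed subspace of dimension $d\le J$ has a pseudoinverse with expected squared Frobenius norm $d/(J+1-d)\le N$, by the formula for the mean of an inverse Wishart matrix. So (13) fails with probability at most $2/N$.

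Each sample is therefore useful with probability at least $1/8$. All $P$ samples fail with probability at most $N^{-3}$. A union bound over at most $N$ iterations completes the proof. $\square$

The next lemma explains why one exit time per pooled index is enough. It uses the following published result. A random subset $I$ of a finite set is *determinantal with kernel $C$*, where $0\preceq C\preceq\mathrm{Id}$, if $\Pr(Y\subseteq I)=\det C_{YY}$ for every $Y$.

> If $C'\preceq C$, then determinantal sets $I'$ and $I$ with these kernels can be coupled so that $I'\subseteq I$.

The stochastic domination is due to Lyons [20] for commuting kernels and to Borcea, Brändén and Liggett [21] in general. The coupling then follows from Strassen's theorem [24].

**Lemma 4.** *Let $\psi_1,\dots,\psi_N$ be linear functionals on a finite-dimensional space $V$, with $N\ge2$. Let $Q_1\preceq\dots\preceq Q_h$ be positive definite quadratic forms on $V$, and let $K_1\subseteq\dots\subseteq K_h\subseteq\{1,\dots,N\}$, where $h\le N$. Put*

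$$\|v\|_{Q_k}^2=Q_k(v),\qquad\|v\|_{\Sigma_k}^2=Q_k(v)+\sum_{j\in K_k}\psi_j(v)^2.$$

*There are sets $I_k\subseteq K_k$ with the following properties:*

1. *$I_{k+1}\cap K_k\subseteq I_k$ for $k<h$.*
2. *For each $i\in I_k$, there is a $v_i\in V$ with $\psi_i(v_i)=1$, with $\psi_j(v_i)=0$ for $j\in I_k\setminus\{i\}$, and with $\|v_i\|_{\Sigma_k}\le N^3$.*
3. *If $\psi_i(v)=0$ for all $i\in I_k$, then $\|v\|_{\Sigma_k}\le N^3\|v\|_{Q_k}$.*

**Proof.** Fix coordinates, and let $\Psi_k$ be the matrix with rows $\psi_j$, $j\in K_k$. For $I\subseteq K_k$, let $D_k(I)$ be the principal minor of $\Psi_kQ_k^{-1}\Psi_k^T$ indexed by $I$. The distribution proportional to $D_k$ is determinantal with kernel

$$\Psi_kQ_k^{-1}\Psi_k^T\big(\mathrm{Id}+\Psi_kQ_k^{-1}\Psi_k^T\big)^{-1}=\Psi_k\Sigma_k^{-1}\Psi_k^T.$$

Let $I_k$ have this distribution. Then $I_{k+1}\cap K_k$ is determinantal with kernel $\Psi_k\Sigma_{k+1}^{-1}\Psi_k^T$. This is at most the kernel of $I_k$, because $\Sigma_{k+1}\succeq\Sigma_k$. By the result quoted above, we may draw $I_1,I_2,\dots$ successively, with the stated marginal distributions, so that property 1 holds almost surely.

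Call two subsets of $K_k$ neighbors if they differ by one insertion, one deletion or one exchange. Every set has at most $N^2$ neighbors, so

$$\mathbb E\sum_{I'\text{ neighbor of }I_k}\frac{D_k(I')}{D_k(I_k)}\ \le\ \frac{\sum_I\sum_{I'\text{ neighbor of }I}D_k(I')}{\sum_ID_k(I)}\ \le\ N^2.$$

Sum this over $k$. Some realization then has property 1 and satisfies, for every $k$,

$$D_k(I_k)>0,\qquad D_k(I')\le N^3D_k(I_k)\quad\text{for all neighbors }I'\text{ of }I_k. \tag{15}$$

Fix $k$, and identify functionals with vectors by means of $Q_k$. Then $D_k(I)$ is the squared volume spanned by the vectors $\psi_i$, $i\in I$. Let $(v_i)$ be the dual basis of $(\psi_i)_{i\in I_k}$ within their span.

Deleting $i$ multiplies the squared volume by $\|v_i\|_{Q_k}^2$. Exchanging $i$ for $j$ multiplies it by at least $\psi_j(v_i)^2$. By (15), $\|v_i\|^2_{\Sigma_k}\le N^3+N^4\le N^6$, which is property 2.

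Inserting $j$ multiplies the squared volume by the squared distance from $\psi_j$ to the span. If $v$ is orthogonal to that span, (15) therefore gives $\psi_j(v)^2\le N^3\|v\|_{Q_k}^2$ for all $j\in K_k$. This proves property 3. $\square$

We now show that the set of rules is never exhausted. The surviving rule is chosen in hindsight, so the adaptivity of the algorithm causes no difficulty.

**Lemma 5.** *Suppose that Assumption 1 and the conclusions of Lemma 3 hold. Then $\mathcal R$ is nonempty at all times.*

**Proof.** Consider the run up to an arbitrary moment. Call an iteration *relevant* if Step 3(a) has been executed in it. For a relevant $k$, let $\delta_k$ be the value of $r(x)$ at the latest such execution. Then

$$0<\delta_k\le r_k,\qquad r_{k'}\le N^{-12}\delta_k\quad\text{for }k'>k. \tag{16}$$

The loop condition and (9) give $\theta_k\le\frac52\delta_k^2$. Choose a useful sample in each relevant iteration. When $k$ is fixed, we write $S$, $\Gamma$ and $E$ for the data of this sample, and $\delta$ for $\delta_k$.

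*(i) The residual $E(z^*)$ is small.* Let $z'$ minimize $f$ on $\mathbb R_+^S$. Then $\Delta(z')\le\frac52\delta^2$ and $\rho(z')\le\sqrt5\,\delta$. Let $z$ witness that $S$ is interior at $x_k$. By (3), (4) and (9),

$$\|z-z'\|_G\le\rho(z)+\rho(z')\le2\sqrt5\,r_k<5r_k.$$

Hence $z'_j\ge z_j-5r_k\xi_{S,j}\ge\delta\xi_{S,j}$ for all $j\in S$. By (3),

$$\sum_{j\in S}\xi_{S,j}w_j^*\le\frac{w^{*T}z'}{\delta}\le\tfrac52\delta.$$

The first block of $E(z^*)$ has norm at most $\|z^*-z'\|_G\le\sqrt5\,\delta$. By (12) and (13), the second has norm at most $\frac52N\delta$. There are finitely many relevant iterations, so we can fix one $\varepsilon\in(0,\varepsilon_0)$ such that, in all of them,

$$\|E(z^*)\|\le3N\delta,\qquad\sum_{j\in S}\xi_{S,j}\nu_j\le3\delta. \tag{17}$$

*(ii) An increasing sequence of forms.* On $V$, define

$$\Phi_k(z)=\frac{\|z-x_k\|_G^2}{r_k^2}+\frac{\|E(z)\|^2}{\delta^2},\qquad Q_k(v)=\frac{\|v\|_G^2}{r_k^2}+\frac{\|E^0v\|^2}{\delta^2}.$$

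By (8) and (17), $\Phi_k(z^*)^{1/2}\le4N$. The form $Q_k$ is positive definite, because $T^*$ is independent.

For $v\in V$, (4) gives $\|Hv\|_*\le\frac65\|v\|_G$. Then (13) gives $\|E^0v\|\le2N\|v\|_G$. If $k'>k$ is also relevant, (16) yields

$$Q_k(v)\le\frac{5N^2\|v\|_G^2}{\delta_k^2}\le\frac{\|v\|_G^2}{r_{k'}^2}\le Q_{k'}(v).$$

Thus Lemma 4 applies to the relevant iterations and their pools. Let $\Sigma_k$ and $I_k$ be the resulting forms and sets.

*(iii) The form $\Sigma_k$ controls the error.* We claim that

$$\|v\|_H\le2N^3\delta\,\|v\|_{\Sigma_k}\qquad(v\in V). \tag{18}$$

Assume that $\|v\|_{\Sigma_k}=1$, so that $\|E^0v\|\le\delta$. Split the restriction of $Hv$ to $S$ as $y'+y''$, with $y'$ supported in $S\setminus X_k$ and $y''$ supported in $S\cap X_k$.

Every $j\notin X_k$ is covered by $B(K_k)\subseteq K_k$, so $|\psi_j(v)|\le\sqrt s$. By (12) and (17),

$$\|y'\|_*\le\sqrt s\sum_{j\in S}\xi_{S,j}\nu_j\le N\delta.$$

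The vector $\Gamma(y'+y'')=\Gamma Hv$ is the second block of $E^0v$. Hence (13) gives

$$\|y''\|_*\le N\big(\|\Gamma Hv\|+\|\Gamma y'\|\big)\le(N+N^3)\delta.$$

Let $q\in\mathbb R^S$ be nearest to $v$ in $\|\cdot\|_G$. Then $\|q\|_G\le\|v\|_G\le\|v\|_H$. Also, $\|v-q\|_G$ is the norm of the first block of $E^0v$. Since $v-q$ is $2s$-sparse, $\|v-q\|_H\le2\delta$. Therefore

$$\|v\|_H^2=q^THv+(v-q)^THv\le\big(\|y'\|_*+\|y''\|_*+2\delta\big)\|v\|_H.$$

This proves (18).

*(iv) A rule with accurate predictions.* Take $T=T^*$, and let $i_k$ be the number of the chosen useful sample. Give each pooled index, as its exit time, the last relevant $k$ for which it belongs to $I_k$, or $0$ if there is none. By property 1 of Lemma 4, the rule selects exactly $I_k$ in every relevant iteration. Entries of the rule that are not needed are chosen arbitrarily.

Fix a relevant $k$. For $v\in V$ we have $w_j(z^*+v)=w_j^*+\nu_j\psi_j(v)$. By property 2, the point

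$$\bar z=z^*-\sum_{i\in I_k}\frac{w_i^*}{\nu_i}\,v_i$$

lies in $\mathcal A$ and satisfies $\|\bar z-z^*\|_{\Sigma_k}\le N^4$.

The function $\Phi_k^{1/2}$ is the norm of an affine map whose linear part induces $\|\cdot\|_{Q_k}$. So $\Phi_k(\bar z)^{1/2}\le4N+N^4\le2N^4$.

In (6), let $d_k$ be the number of $\sigma_i$ that are at least $\delta/r_k$, and let $\hat z$ be the resulting prediction. The $i$th coordinate contributes $a(\zeta_i-\alpha_i)^2+a'(\zeta_i-\beta_i)^2$ to $\Phi_k$, where $a=r_k^{-2}$ and $a'=\sigma_i^2\delta^{-2}$. The minimum of this expression is $\frac{aa'}{a+a'}(\alpha_i-\beta_i)^2$. Its value at $\hat z$ is $\min\{a,a'\}(\alpha_i-\beta_i)^2$, which is at most twice the minimum. Hence

$$\Phi_k(\hat z)\le2\min_{\mathcal A}\Phi_k\le2\Phi_k(\bar z).$$

It follows that

$$\|\hat z-\bar z\|_{Q_k}\le\Phi_k(\hat z)^{1/2}+\Phi_k(\bar z)^{1/2}\le5N^4.$$

Both points lie in $\mathcal A$, so property 3 applies to their difference. Thus $\|\hat z-z^*\|_{\Sigma_k}\le5N^7+N^4\le6N^7$, and (18) gives

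$$\rho(\hat z)\le12N^{10}\delta_k.$$

At every execution of Step 3(a) in iteration $k$ so far, we had $r(x)\ge\delta_k$. Therefore

$$\|\hat z-x\|_G\le\rho(\hat z)+\rho(x)\le(12N^{10}+1)\,r(x)\le N^{11}r(x).$$

So this rule has not been deleted. $\square$

**Theorem 1.** *Suppose that (2) has an $s$-sparse solution and that A1 holds. With probability at least $1-1/N$, Algorithm 1 stops at an exact solution of (2) after at most $C_0s^{3/2}\ln^3N$ products, where $C_0$ is an absolute constant.*

**Proof.** Condition on a sketch that satisfies (4). The initial number of rules is at most

$$(N+1)^s(L+1)^U\big(P(s+1)\big)^L.$$

Let $R_0$ be the binary logarithm of this bound, rounded up. Then $R_0=O(s^{3/2}\ln^2N)$.

Call a draw in Step 3(b), with prediction $z$, *successful* if at least half of the rules in $\mathcal R$ have a prediction $z'$ with $\rho(z')\ge\rho(z)$. Given the past, each draw is successful with probability at least $1/2$.

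By (7), at the end of Step 3(b) we have $r(x)\le N^{-12}\rho(z)$. If the algorithm has not stopped, then $r(x)>0$, and each such $z'$ satisfies

$$\|z'-x\|_G\ge\tfrac12\big(\rho(z')-\rho(x)\big)\ge\tfrac12(N^{12}-1)\,r(x)>N^{11}r(x).$$

Hence, if a successful draw is followed by Step 3(a) in the same iteration, at least half of $\mathcal R$ is deleted.

Suppose that the conclusions of Lemma 3 hold. By Lemmas 1, 2 and 5, the algorithm never aborts, and $\mathcal R$ is halved at most $R_0$ times. At most one draw in each iteration is not followed by Step 3(a). So there are at most $R_1=R_0+L$ successful draws in total.

By Hoeffding's inequality, the probability that $8R_1$ draws occur with at most $R_1$ successes is at most $e^{-2R_1}\le N^{-2}$. Including the failure probabilities of (4) and of Lemma 3, the total is at most $5N^{-2}\le1/N$.

Outside these failures, the algorithm makes fewer than $8R_1$ draws, starts at most $L$ iterations, and does not abort. It therefore stops, and it stops only at a zero of $F$. The products are counted as follows.

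| Task | Number of products |
|---|---|
| Forming $GM$ | $O(s\ln N)$ |
| Pooled columns | at most $2U=O(s^{3/2}\ln N)$ |
| The maps (5) | at most $2LP(J+2)=O(s^{3/2}\ln^3N)$ |
| Draws and refinements | $O((R_1+L)\ln N)=O(s^{3/2}\ln^3N)$ |

The sum is $O(s^{3/2}\ln^3N)$. $\square$

## 5. Application to Compressed Sensing and Related Problems

It remains to remove A1 and the knowledge of $s$.

**Theorem 2.** *There is a randomized algorithm, working in exact real arithmetic, that returns an exact solution of every solvable problem (2) with $N\ge2$. It is given $c$ and accesses $M$ only through products with $M$ and $M^T$. If the problem has an $s$-sparse solution, the expected number of products is $O(s^{3/2}\ln^3N)$. The algorithm is not given $s$.*

**Proof.** Run Algorithm 1 with the guesses $s'=1,2,4,\dots$, for as long as A1 holds for $s'$. Abandon a run if it aborts or would exceed $C_0s'^{3/2}\ln^3N$ products. If no run finds a zero of $F$, read $M$ with $N$ products and solve (2) directly. The output is always a solution, and the total cost is always $O(N)$.

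Let $s'$ be the least power of two with $s'\ge s$. If A1 fails for $s'$, then $N=O(s^{3/2}\ln^3N)$ and we are done. Otherwise, the runs up to $s'$ cost $O(s^{3/2}\ln^3N)$ together. By Theorem 1, further work is needed with probability at most $1/N$, so it adds $O(1)$ to the expectation. $\square$

**Corollary 1.** *Let $A\in\mathbb R^{m\times n}$ be arbitrary, with $n\ge2$. In exact real arithmetic, each of the following problems can be solved exactly with an expected number $O(s^{3/2}\ln^3n)$ of products with $A$ and $A^T$:*

1. *problem (1), for any $b$ and $\tau>0$, if it has an $s$-sparse minimizer;*
2. *the problem $\min_{t\ge0}\|At-b\|$, if it has an $s$-sparse minimizer;*
3. *projection of a point $b$ onto a nonempty polyhedron $\{y:A^Ty\le h\}$, if at most $s$ constraints are active at the projection.*

**Proof.** For the first problem, use the reformulation in Section 2. A product with $M$ or $M^T$ costs one product with $A$ or $A^T$, and forming $c$ costs one more.

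For the second, take $M=A$ and $c=-A^Tb$.

For the third, take $M=A$ and $c=h-A^Tb$. The equation $F(z)=0$ is then the optimality system for the projection $y=b-Az$. Its multipliers $z$ vanish on inactive constraints, so they are $s$-sparse. In each case, apply Theorem 2. $\square$

## 6. Conclusions

We have shown that an $\ell_1$-regularized least-squares problem with an $s$-sparse minimizer can be solved exactly with $O(s^{3/2}\log^3n)$ expected products, for every matrix. Compared with the $s$ iterations that the conjugate gradient method may need on a known support, not knowing the support costs at most a factor $O(\sqrt s\log^3n)$. No restricted isometry, uniqueness or strict complementarity is required.

The result has three limits. First, we have not proved that the exponent $3/2$ is optimal. It comes from balancing the size of the pool against the number of measurements per sample, and we do not know whether $s\operatorname{polylog}n$ products suffice. Second, forming the sketch uses products with $A^T$ alone, so the method needs more than evaluations of $F$. Third, the method relies on exact arithmetic and exhaustive enumeration, and we report no numerical experiments. We do not know whether a polynomial-time method can attain a comparable product count.
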